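# A Tight Logarithmic Approximation Threshold for Adaptive Sensor Selection over Equally Likely Scenarios

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study adaptive sensor selection, under a budget at each time index, to maximize the mutual information between a stochastic process and all collected data. The process is given as a list of $n$ equally likely trajectories, and the measurements are conditionally independent given the trajectory.**

We show that the greedy policy is within a factor $25(2+\ln n)$ of the best of all adaptive policies, whatever the sensor noise. Our main result is a matching lower bound. Even with one binary measurement per time index, it is NP-hard to distinguish instances where some policy identifies the trajectory with certainty from instances where every policy gains at most a constant number of nats. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy improves on the greedy worst-case ratio by more than a constant factor. Assuming $\mathrm{FPT}\ne\mathrm{W[1]}$, we prove a corresponding limit for deterministic policies with noiseless sensors. Up to an iterated-logarithm factor, that limit also holds when the sensors do not change over time.

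## I. Introduction

Let $\mathbf x=(\mathbf x_1,\dots,\mathbf x_N)$ be a stochastic process observed through $M$ sensors. At time index $k$, a monitor receives auxiliary data $\mathbf z_k$ at no cost, chooses a set $\mathbf S_k$ of at most $s_k$ sensors, and records the chosen set and its outputs as $\mathbf y_{\mathbf S_k}$. A policy $\mu$ may base each choice on everything seen so far. Its performance is

$$\mathcal J(\mu)=\mathcal I(\mathbf x;\mathbf y_{\mathbf S_1},\dots,\mathbf y_{\mathbf S_N},\mathbf z_1,\dots,\mathbf z_N).\tag{1}$$

Park, Ratti and Rus [1] asked for a computationally feasible policy for (1). They gave a factor $\frac12$ for the greedy policy against a restricted class of competitors, and noted that the optimal policy generally lies outside that class. Two questions remain. How much can the greedy policy lose against the true optimum? Can another efficient policy, perhaps one that plans ahead, lose substantially less?

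We answer both questions for processes specified by a list of $n$ equally likely trajectories, called scenarios. Bayesian inference is easy in this model, so any computational difficulty comes from the selection itself.

The main challenge is the lower bound. Making a policy solve one NP-hard problem typically costs it only a constant factor. A logarithmic loss requires a chain of such problems, and a policy that fails must learn almost nothing from attempting them. We arrange this by using sensor noise to conceal which constraint is being checked.

The contributions are as follows. **(i)** We prove an $O(\log n)$ ratio for the greedy policy against all adaptive policies, without adaptive submodularity or a condition on the noise level. **(ii)** We prove that approximating the optimum within a factor $c\ln n$ is NP-hard for an absolute constant $c>0$. **(iii)** Assuming $\mathrm{FPT}\ne\mathrm{W[1]}$, we prove related limits for deterministic policies with noiseless sensors, including sensors that do not change over time.

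Section II describes the motivating application, Section III formulates the problem, and Section IV reviews earlier work. Section V analyzes the greedy policy, Section VI proves the lower bounds, and Section VII concludes.

## II. Motivating Application

The application in [1] is wastewater monitoring. Inexpensive on-board sensors report continually, while only a few samples per day can be processed in a laboratory. A sample that is not collected today cannot be collected tomorrow.

***Example** II.1:* Simulate a growth or transport model $n$ times, and take the uniform distribution on the resulting trajectories as the prior. For each trajectory, tabulate the distribution of every quantized reading. This gives an instance of our problem. The dynamics may be nonlinear and the locations may be correlated. □

A measurement can matter mainly because it tells the monitor what to measure next. The following example isolates this effect, on which Section VI builds.

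***Example** II.2:* Let the scenario be a uniform $N$-bit string. At time $k$ there is one sensor for each guess of the first $k-1$ bits. It returns bit $k$ if the guess is right, and a fair coin otherwise. With one sensor per time index, an adaptive policy learns all $N$ bits. A fixed schedule makes fewer than two correct guesses in expectation, and learns fewer than two bits by the argument of (9) below. □

## III. Problem Formulation

### A. Notation and Definitions

- $n,\ p,\ p_{\min}$ – the number of possible values of $\mathbf x$, their prior distribution, and the smallest prior probability, assumed positive.
- $D(P\|Q)$ – relative entropy. Information is measured in nats.
- $d(P,Q)$ – the Hellinger distance, given by $d^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2=2-2\sum\sqrt{PQ}$. It is a metric, does not increase under marginalization, and satisfies $d^2\le D$.
- $\log,\ \log^{(i)}$ – the base-two logarithm and its $i$-fold iterate.

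***Definition** III.1 (Adaptive Policy):* The *information state* at time $k$ is $(\mathbf y_{\mathbf S_{1:k-1}},\mathbf z_{1:k})$. An *adaptive policy* maps each information state to a set of at most $s_k$ sensors. We write $\mathcal J^*$ for the maximum of (1) over adaptive policies.

The value of a randomized policy is an average of values of deterministic policies, so randomization does not increase $\mathcal J^*$.

### B. Problem Description

***Assumption** III.2:* All sensor outputs and auxiliary data take finitely many values and are mutually independent given $\mathbf x$. An instance lists the budgets $s_k\le M$, the prior, and the conditional distribution of every observation in every scenario, using rational numbers.

A *polynomial-time policy* is an algorithm that, given the instance, makes its selections online in time polynomial in the instance size. It has *ratio* $\rho(n)$ if $\mathcal J^*\le\rho(n)\mathcal J(\mu)$ on all instances with $n$ scenarios, for all sufficiently large $n$.

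***Problem** III.3:* For uniform priors, determine the best ratio that a polynomial-time policy can achieve.

### C. Greedy Adaptive Policies

We use the greedy policy $\mu^g$ of [1].

> **Algorithm 1: Greedy selection at time $k$**
> 1. Compute the posterior of $\mathbf x$ given the realized information state.
> 2. Let $f(S)$ be the mutual information, under this posterior, between $\mathbf x$ and the current outputs of the sensors in $S$.
> 3. Start from $S=\varnothing$. Repeat $s_k$ times: add a sensor $j\notin S$ maximizing $f(S\cup\{j\})-f(S)$.

Conditional independence makes $f$ monotone and submodular [3]. By [2], the selected set $S^g$ attains a fraction $1-1/e$ of the maximum of $f$ under the budget. In particular,

$$\max_{|S|\le s_k}f(S)\le1.6\,f(S^g).\tag{2}$$

When the budgets are bounded by a constant, a selection satisfying (2) can be computed in polynomial time. Indeed, it suffices to maximize each increment within a factor $0.99$, since $1-e^{-0.99}>1/1.6$. Polynomially many bits of precision achieve this, because Pinsker's inequality bounds every nonzero increment below by $2^{-\mathrm{poly}}$ in the instance size.

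## IV. Related Work

For non-adaptive selection with conditionally independent sensors and a cardinality constraint, the greedy factor $1-1/e$ is optimal unless $\mathrm P=\mathrm{NP}$ [2], [3]. With a budget at each time index, Williams, Fisher and Willsky [4] proved a factor $\frac12$ against non-adaptive schedules. They also showed that the greedy policy has no constant-factor guarantee against adaptive policies. Constant factors are available under adaptive submodularity [5] or a bounded adaptive submodularity ratio [6], but mutual information need not satisfy either condition.

The closest positive result is due to Chen, Hassani, Karbasi and Krause [7]. For a fixed collection of noisy tests, they compare the greedy and optimal adaptive policies through a bound involving both $\log n$ and a separability parameter of the noise. Theorem V.1 has no noise parameter and allows the sensors to change with time. For non-uniform priors it depends on $p_{\min}$.

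Strong hardness results are known for other utility functions and succinctly described priors [5], [8]. A logarithmic lower bound is also known for the expected cost of identifying a scenario under a non-uniform prior [9]. These results concern different objectives. We are not aware of an earlier superconstant hardness result for maximizing mutual information over explicitly listed scenarios.

Several of our tools have precedents. Lemma V.2 is a version of the Hellinger subadditivity inequality of Jayram [10]; see also [11]. Lemma V.3 is a standard comparison [12]. We include short proofs of both. Composing a hard problem over many levels appears in [13], and amplifying a gap with expander walks appears in [14].

## V. Performance Analysis of Greedy Policies

***Theorem** V.1:* Under Assumption III.2, for any prior, budgets and auxiliary data,

$$\mathcal J^*\le25\left(2+\ln\frac1{p_{\min}}\right)\mathcal J(\mu^g).$$

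For a uniform prior, the ratio is at most $25(2+\ln n)$.

The proof runs a competing policy on observations drawn from the predictions of the greedy policy. The first lemma lets us measure the resulting error along this simulated run.

***Lemma** V.2:* Let $P,Q$ be laws of a finite sequence $(o_1,\dots,o_T)$. Let $P_t,Q_t$ be their conditional laws of $o_t$ given $o_{<t}$. Then

$$d^2(P,Q)\le4\,\mathbb E_Q\sum_{t=1}^Td^2(P_t,Q_t).$$

*Proof:* Work under $Q$. Put $\rho_t=\sqrt{P_t(o_t)/Q_t(o_t)}$, $Z_t=\rho_1\cdots\rho_t$, $Z_0=1$, and $d_t^2=d^2(P_t,Q_t)$. Conditionally on $o_{<t}$,

$$\mathbb E(1-\rho_t)=d_t^2/2,\qquad \mathbb E(1-\rho_t)^2\le d_t^2.$$

Let $\psi(z)=(2-z)_+^2$ and write $z=Z_{t-1}$. If $z\le2$, expanding $(2-z+z(1-\rho_t))^2$ gives

$$\mathbb E[\psi(Z_t)\mid o_{<t}]\le\psi(z)+z(2-z)d_t^2+z^2d_t^2\le\psi(z)+4d_t^2.$$

If $z>2$, the final bound follows from $\psi(z\rho_t)\le4(1-\rho_t)^2$. Hence $\mathbb E\psi(Z_T)\le1+4\mathbb E\sum_td_t^2$. To conclude, note that $\psi(z)\ge1+2(1-z)$ and $2(1-\mathbb EZ_T)=d^2(P,Q)$. ∎

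***Lemma** V.3:* Every distribution $\pi$ on the scenarios satisfies

$$D(\pi\|p)\le(2+\ln(1/p_{\min}))\,d^2(\pi,p).$$

*Proof:* Let $F(t)=2t^2\ln t-t^2+1$. Then $F(1)=F'(1)=0$ and $F''(t)=4+4\ln t$. Taylor's theorem gives

$$F(t)\le(2+\ln(1/p_{\min}))(t-1)^2\quad\text{for }0\le t\le p_{\min}^{-1/2}.$$

Substitute $t=\sqrt{\pi(x)/p(x)}$ and average under $p$. ∎

*Proof of Theorem V.1:* Fix a policy $\mu$ and put $G=\mathcal J(\mu^g)$. Regard a run as $2N$ observations, alternating between auxiliary data and selected outputs. Let $\mathbf u$ be the record of the greedy run, and let $\pi_t$ be the posterior of $\mathbf x$ given $\mathbf u_{<t}$. Write $K_t(\cdot\mid x,o_{<t})$ for the law of the $t$-th observation of $\mu$ in scenario $x$ after the record $o_{<t}$.

Define two laws $P,Q$ of $(\mathbf x,\mathbf u,\mathbf o)$. Under both, $(\mathbf x,\mathbf u)$ is distributed as in the greedy run. Given this pair, the entries of $\mathbf o$ are drawn successively from

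$$P_t=K_t(\cdot\mid\mathbf x,\mathbf o_{<t}),\qquad Q_t=\sum_x\pi_t(x)K_t(\cdot\mid x,\mathbf o_{<t}),$$

respectively. Under $P$, the pair $(\mathbf x,\mathbf o)$ is distributed as in a true run of $\mu$.

Under $Q$, the record $\mathbf o_{<t}$ is generated from $\mathbf u_{<t}$ and independent randomness. The law of $\mathbf x$ given $(\mathbf u_{<t},\mathbf o_{<t})$ is therefore $\pi_t$. It follows that the conditional expectation of $D(P_t\|Q_t)$ is the mutual information, under $\pi_t$, of the observation that $\mu$ requests next.

For auxiliary data, this equals the gain of the corresponding greedy observation. For selected outputs, it is at most $1.6$ times that gain, by (2). The chain rule gives

$$\mathbb E_Q\sum_tD(P_t\|Q_t)\le1.6\,G.$$

Applying Lemma V.2 conditionally on $(\mathbf x,\mathbf u)$ and averaging, we obtain $d^2(P,Q)\le6.4\,G$.

Under $Q$, the variables $\mathbf x\to\mathbf u\to\mathbf o$ form a Markov chain. Thus $d^2(Q_{\mathbf x,\mathbf o},p\otimes Q_{\mathbf o})\le\mathcal I_Q(\mathbf x;\mathbf o)\le G$. The triangle inequality yields

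$$\Delta:=d^2(P_{\mathbf x,\mathbf o},p\otimes Q_{\mathbf o})\le(1+\sqrt{6.4})^2G\le12.5\,G.\tag{3}$$

Let $\alpha(o)=\sum_x\sqrt{p(x)P(x\mid o)}\in[0,1]$. By Cauchy–Schwarz,

$$1-\Delta/2=\sum_o\sqrt{P(o)Q(o)}\,\alpha(o)\le(\mathbb E_P\alpha^2)^{1/2}.$$

Hence $\mathbb E_P\alpha\ge\mathbb E_P\alpha^2\ge1-\Delta$, and

$$\mathbb E_P\,d^2(P(\cdot\mid\mathbf o),p)=2-2\mathbb E_P\alpha\le25\,G.\tag{4}$$

Since $\mathcal J(\mu)=\mathbb E_PD(P(\cdot\mid\mathbf o)\|p)$, Lemma V.3 and (4) complete the proof. ∎

## VI. Performance Limits of Polynomial-Time Policies

Throughout this section, the prior is uniform, $s_k=1$, and there are no auxiliary data. We call a time index a *step*. We list the sensors available at each step, and duplicate sensors as needed to obtain a common number $M$.

### A. Noisy Sensors

***Theorem** VI.1:* There is an absolute constant $C$ such that, even for binary sensors, it is NP-hard to distinguish the following cases:

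1. Some policy identifies the scenario with certainty, so that $\mathcal J^*=\ln n$.
2. Every policy satisfies $\mathcal J(\mu)\le C$.

***Corollary** VI.2:* Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy, even a randomized one, has ratio $(\ln n)/(C+1)$.

We use two published results.

- **Gap satisfiability [15].** Consider CNF formulas in which every clause has three distinct variables and every variable occurs in five clauses. For an absolute $\delta\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from formulas in which every assignment violates at least a fraction $\delta$ of the clauses. We call the latter *far from satisfiable*.
- **Expanders [16].** For every sufficiently large $m$, one can construct in polynomial time a 16-regular graph on $m$ vertices whose random-walk matrix has all nontrivial eigenvalues in $[-\frac12,\frac12]$.

**Labels.** Given a formula, form its bipartite clause–variable incidence graph $(V,E)$, and put $m=|E|$. Degrees are at most five and $|V|\le m$. By taking disjoint copies, we may assume that $m$ exceeds any fixed constant.

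A *label* for a variable is a truth value. A label for a clause is one of its seven satisfying assignments. A label $a$ at a vertex $v$ selects a *side* $\sigma(v,a,e)\in\{0,1\}$ of each incident edge $e$:

- At a variable, the side is its truth value.
- At a clause, the side is the complement of the value that $a$ gives to the variable of $e$.

An edge *clashes* if its two endpoints select the same side. A satisfiable formula has a labeling with no clashes. If the formula is far from satisfiable, every labeling has at least $\delta m/3$ clashes, since each clause violated by the variable labels has a clashing edge.

**Scenarios.** Set

$$\theta=\frac{1+\sqrt{1-\delta/16}}2,\qquad B=\left\lceil\frac{16}{\log(1/\theta)}\right\rceil,\qquad r=\left\lfloor\frac{\log\log m}8\right\rfloor,\qquad R=Br.$$

Here $\theta<1$ and $B$ are absolute constants. For large $m$,

$$16^r\le\sqrt{\log m},\qquad\theta^R\le1/\log m.\tag{5}$$

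Build an expander whose vertex set is $E$. A *route* $w$ is a sequence of $B$ walks in this expander, each consisting of $r$ vertices. Concatenating them gives edges $e_1(w),\dots,e_R(w)\in E$, one for each *level* $\ell=1,\dots,R$. At level $\ell$, walk number $\lceil\ell/r\rceil$ is the *current walk* of $w$, and the preceding walks form its *stem*. There are $W=(m16^{r-1})^B$ routes.

A scenario is a pair $(w,\beta)$, where $w$ is a route and $\beta=(\beta_1,\dots,\beta_R)$ is a *key*. Each $\beta_\ell=(\beta_\ell^0,\beta_\ell^1)$ consists of two bits. Thus

$$m\le n=W4^R\le m^{B+1}.\tag{6}$$

**First phase.** The levels occur in increasing order. Level $\ell$ has one *round* for each possible stem $h$. This round consists of one step $(\ell,h,v)$ for each $v\in V$, in a fixed order. The step *concerns* a route $w$ if $w$ has stem $h$ at level $\ell$ and $v$ is an endpoint of $e_\ell(w)$. Exactly two steps at each level concern any given route.

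A sensor at step $(\ell,h,v)$ is a pair $(a,g)$. Here $a$ is a label for $v$. The table $g$ assigns a guess of $\beta_{<\ell}$ to each possible current walk whose level-$\ell$ edge is incident to $v$.

The sensor *matches* $(w,\beta)$ if its step concerns $w$ and its guess for the current walk of $w$ equals $\beta_{<\ell}$. Its output is

$$\begin{cases}\beta_\ell^{\,\sigma(v,a,e_\ell(w))}&\text{if it matches},\\ \text{an independent fair coin}&\text{otherwise}.\end{cases}$$

**Second phase.** There is one step for each route $w'$. It offers one sensor for each key $\beta'$. This sensor returns 1 if the scenario is $(w',\beta')$, and 0 otherwise.

A table has at most $5\cdot16^{r-1}$ entries. By (5), every step therefore offers at most $7\cdot4^{5R16^{r-1}}=m^{o(1)}$ sensors. There are at most $RWm+W$ steps. Together with (6), this shows that the entire instance can be written down in polynomial time.

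***Lemma** VI.3:* If the formula is satisfiable, some policy identifies the scenario with certainty.

*Proof:* Use a labeling without clashes in every round. For each route $w$, maintain a candidate key $\hat\beta(w)$. The two steps at level $\ell$ that concern $w$ select different sides. Record their outputs as the corresponding two bits of $\hat\beta_\ell(w)$.

The prefix $\hat\beta_{<\ell}(w)$ depends on $w$ only through its stem and current walk at level $\ell$. These prefixes can therefore be used as the table entries at that level. By induction on $\ell$, both steps concerning the true route match, and its candidate key is correct.

In the second phase, test $(w,\hat\beta(w))$ for every $w$. Exactly one test returns 1, and it identifies the scenario. ∎

For the next two lemmas, assume that the formula is far from satisfiable, and fix a deterministic policy. A string $y$ of first-phase outputs determines all first-phase selections. Let $U$ be the uniform distribution on these strings.

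Call an edge *spoiled* in a round if it clashes under the labels chosen in that round and the outputs at its two endpoints differ. Let $F_\ell(w,y)$ count the levels $i\le\ell$ at which $e_i(w)$ is spoiled in the round for the stem of $w$.

***Lemma** VI.4:* Let $w$ be a uniform route, independent of $y\sim U$. For $0\le\ell\le R$,

$$\mathbb E\,2^{-F_\ell(w,y)}\le2\theta^\ell.$$

*Proof:* Fix a round. At the step for $v$, the label is determined before the output is drawn. Each clashing edge from $v$ to an earlier vertex thus becomes spoiled with conditional probability $\frac12$. The number of edges spoiled at a step lies in $[0,5]$. The conditional means sum to half the number of clashes, which is at least $\delta m/6$.

By the Azuma–Hoeffding inequality, the probability of fewer than $\delta m/12$ spoiled edges is at most $\exp(-\delta^2m/1800)$. There are polynomially many rounds, while $\theta^R$ is at least a fixed negative power of $\log m$. So, for large $m$, every round has at least $\delta m/12$ spoiled edges, except with probability at most $\theta^R$.

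Fix a string $y$ with this property. For any round, let $\Lambda$ be the diagonal matrix indexed by $E$, with entry $\frac12$ at spoiled edges and 1 elsewhere. Let $T$ be the random-walk matrix of the expander, and let $\phi$ be the constant unit vector. The eigenvalue bound gives $\|2T-\phi\phi^\top\|\le1$. Consequently,

$$\|\Lambda T\|\le\tfrac12\|\Lambda\phi\|+\tfrac12\le\tfrac12\sqrt{1-\delta/16}+\tfrac12=\theta.\tag{7}$$

Given the stem, the matrices $\Lambda_1,\dots,\Lambda_r$ met by the current walk are fixed, and that walk is a stationary random walk. Its first $j$ levels contribute a factor to $2^{-F_\ell}$ whose conditional expectation is

$$\phi^\top(\Lambda_jT)\cdots(\Lambda_1T)\phi\le\theta^j.$$

Applying this successively to the independent walks gives $\mathbb E_w2^{-F_\ell(w,y)}\le\theta^\ell$. The exceptional strings contribute at most $\theta^R\le\theta^\ell$. ∎

The next lemma transfers this estimate to the actual run. It holds even for a guesser who is told the true route.

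***Lemma** VI.5:* Let $0\le\ell\le R$. Let $\hat g$ be any function of the true route and of the first-phase outputs at levels up to $\min\{\ell+1,R\}$. In the actual run,

$$\Pr(\hat g=\beta_{\le\ell})\le8\theta^\ell.$$

*Proof:* Fix a scenario $(w,\beta)$, and consider the likelihood ratio of these outputs with respect to $U$. An unmatched step contributes a factor 1. A matched step contributes 2 if its output agrees with the selected key bit, and 0 otherwise. Each level therefore contributes at most 4.

Suppose that $e_i(w)$ is spoiled. If both steps concerning $w$ at level $i$ match, they report the same key bit, so their different outputs give a factor 0. Otherwise, at most one step matches. In either case, this level contributes at most 2. The likelihood ratio is thus at most

$$4^{\ell+1}\,2^{-F_\ell(w,y)}.\tag{8}$$

This bound does not depend on $\beta$. For fixed $(w,y)$, at most a fraction $4^{-\ell}$ of the keys satisfy $\beta_{\le\ell}=\hat g$. Averaging (8) over this event gives $\Pr(\hat g=\beta_{\le\ell})\le4\,\mathbb E\,2^{-F_\ell}$, with the expectation as in Lemma VI.4. ∎

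*Proof of Theorem VI.1:* Lemma VI.3 handles satisfiable formulas. Suppose that the formula is far from satisfiable, and let $\mathbf y$ be the first-phase record of any deterministic policy. The chain rule for relative entropy gives

$$\mathcal I(\mathbf x;\mathbf y)\le\mathbb E\,D(P_{\mathbf y\mid\mathbf x}\|U)=\ln2\cdot\mathbb E[\text{number of matched steps}].\tag{9}$$

Only two steps at level $\ell+1$ concern the true route. By Lemma VI.5, each matches with probability at most $8\theta^\ell$. The right side of (9) is therefore at most $16\ln2/(1-\theta)$.

In the second phase, every output before the step for the true route is 0. The key tested at that step is hence a function of the route and $\mathbf y$. By Lemma VI.5 and (5), it is correct with probability at most $8/\log m$.

The second-phase record is either all zeros or has a single 1. By (6), its entropy is at most

$$\ln2+\frac8{\log m}\ln W\le(8B+9)\ln2.$$

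Adding the two contributions proves the theorem with

$$C=\left(\frac{16}{1-\theta}+8B+9\right)\ln2.\qquad∎$$

*Proof of Corollary VI.2:* Such a policy has value at least $C+1$ in the first case of Theorem VI.1, and at most $C$ in the second. Its value is $\ln n$ minus the expected entropy of the final posterior. That posterior is computable by Bayes' rule, and its entropy lies in $[0,\ln n]$. Thus $O(\ln^2n)$ simulated runs distinguish the two cases with probability at least $\frac23$. ∎

***Remark** VI.6:* Taking the state at time $k$ to be $(w,\beta,k)$ turns the construction into a time-homogeneous hidden Markov model with deterministic transitions and polynomially many states. The lower bound therefore also applies to that model.

### B. Noiseless Sensors

A sensor is *noiseless* if its output is a function of the scenario. The sensors are *time-invariant* if these functions are the same at every step. The latter case is the classical problem of choosing $N$ tests of a fixed unknown. In this subsection, outputs need not be binary.

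***Theorem** VI.7:* Assume $\mathrm{FPT}\ne\mathrm{W[1]}$. For noiseless sensors, no deterministic polynomial-time policy has either of the following ratios:

- **(a)** $(\ln n)/\omega(n)$, where $\omega$ is any computable, nondecreasing, unbounded function;
- **(b)** $(\ln n)/\log^{(i)}n$, for any fixed $i\ge1$, even when the sensors are time-invariant.

We use two further published results.

- **Gap decoding [17].** Fix $\gamma\ge1$. Given $v_1,\dots,v_m,t\in\mathbb F_2^L$ and a parameter $q$, it is W[1]-hard to distinguish the case that $t$ is a sum of at most $q$ of the $v_j$ from the case that it is not a sum of at most $\gamma q$ of them.
- **Small-bias spaces [18].** For $n$ a power of four, one can list $n$ strings in $\mathbb F_2^K$, with repetitions allowed, so that every nontrivial character has average of absolute value at most $K/\sqrt n$ over the list. This takes time polynomial in $n$ and $K$.

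The indicator of an affine subspace is an average of signed characters. Its probability under such a list is therefore within $K/\sqrt n$ of its uniform probability.

*Proof of Theorem VI.7:* We use one construction with two choices of parameters. Put $b_{R+1}=\log n$.

- For (a), take $\gamma=1$, $R=\lceil\log\log n\rceil$, and $b_1=\dots=b_R=2q+1$.
- For (b), take $\gamma=R=i$, and $b_\ell=\lceil\log b_{\ell+1}\rceil$ for $\ell=R,\dots,1$.

Set $b=b_1+\dots+b_R$ and $N=qR+1$. Let $n$ be the least power of four exceeding both $L^4$ and a sufficiently large computable function $n_0(q)$. In both cases $(N+1)b=O(q^2(\log\log n)^2)$. We may therefore ensure that

$$2^{(N+1)b}\,\varepsilon\le1,\qquad\text{where }\varepsilon=Lb/\sqrt n.\tag{10}$$

*Construction.* The scenarios index a small-bias list in $\mathbb F_2^{Lb}$. Read each string as matrices $A_\ell\in\mathbb F_2^{b_\ell\times L}$ for $\ell\le R$, and put $\beta_\ell=A_\ell t$.

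A sensor of level $\ell\le R$ specifies a vector $v_j$ and a guess of $\beta_{<\ell}$. It returns $A_\ell v_j$ if the guess is right, and a blank otherwise. A sensor of level $R+1$ guesses all of $\beta$. It returns the scenario if the guess is right, and a blank otherwise.

In (a), levels $1,\dots,R$ are offered in order for $q$ steps each, and level $R+1$ is offered at the last step. In (b), every sensor is offered at every step. By (10), $2^b\le n$, so this is a fixed-parameter reduction.

*Positive instances.* If $t$ is a sum of at most $q$ vectors, query those vectors at each level and add the answers to obtain $\beta_\ell$. The last step then reveals the scenario, so $\mathcal J^*=\ln n$.

*Negative instances.* Fix a deterministic policy. For $\ell\ge1$, let $p_{k,\ell}$ be the probability that no earlier sensor has returned the scenario and that step $k$ uses a level-$(\ell+1)$ sensor with a correct guess. We claim that

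$$p_{k,\ell}\le2^{\,k-(b_1+\dots+b_\ell)}.\tag{11}$$

Fix a subset of the first $k-1$ steps, and simulate the policy as follows. At steps in the subset, answer every sensor of level at most $R$ as though its guess were right. Give a blank in all other cases. The actual run counted by $p_{k,\ell}$ agrees with one of these $2^{k-1}$ simulations.

In a simulation, each matrix is applied to at most $\gamma q$ vectors, whose span excludes $t$. If the matrices were uniformly random, $\beta$ would therefore remain uniform given the answers. The guess at step $k$ would be right with probability at most $2^{-(b_1+\dots+b_\ell)}$.

This event is a disjoint union of at most $2^{Nb}$ affine subspaces, one for each sequence of answers. Passing to the small-bias list adds at most $2^{Nb}\varepsilon\le2^{-b}$ to its probability. Summing over the simulations proves (11).

The information gained is the entropy of the record. In (a), a step at level $\ell+1\ge2$ has $k\le q(\ell+1)\le2q\ell$. By (11), its output is nonblank with probability at most $2^{-\ell}$. Its entropy in bits is at most $H_2(2^{-\ell})+2^{-\ell}b_{\ell+1}$, where $H_2$ is the binary entropy function. Summing, and including the first level, gives

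$$\mathcal J^*=O(q^2).$$

In (b), nothing is gained after the scenario has been returned. The conditional entropy of step $k$, in bits, is at most

$$1+b_1+\sum_{\ell=1}^Rp_{k,\ell}\,b_{\ell+1}\le1+b_1+R2^N,$$

because $b_{\ell+1}\le2^{b_\ell}$. Hence $\mathcal J^*\le N(1+b_1+R2^N)$, where $N=qi+1$ and $b_1=O(\log^{(i+1)}n)$.

For sufficiently large computable $n_0(q)$, these bounds are below $\omega(n)-1$ and $\log^{(i)}n-1$, respectively. On positive instances, a policy with the stated ratio gains at least $\omega(n)$ or $\log^{(i)}n$. Running it on all $n$ scenarios determines its value to the required accuracy. This solves gap decoding in fixed-parameter time. ∎

### C. Connection to Submodularity

Theorem V.1 uses submodularity only in (2), within a single time index. When $s_k=1$, it is not needed at all.

Corollary VI.2 also limits what can be achieved by enlarging the class of competitors in [1]. Suppose that some polynomial-time policy always attains a fixed fraction of the best value in a class of policies. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best policy in that class must itself fall short of $\mathcal J^*$ by a factor $\Omega(\log n)$ on infinitely many instances. Constant-factor guarantees therefore require a restriction on the competitors or on the model.

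## VII. Conclusions

For $n$ explicitly listed, equally likely scenarios, conditionally independent sensors and bounded budgets, the best polynomial-time ratio for adaptive sensor selection is $\Theta(\log n)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The greedy policy attains this order. Under the same assumption, no efficient policy can guarantee more than a constant amount of information, even when complete identification is possible.

We have not determined the leading constant. For time-invariant sensors, an iterated-logarithm factor remains between our bounds. The noise in Theorem VI.1 depends on the scenario, and we leave open whether the same NP-hardness holds for additive Gaussian noise.
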